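\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\QED}{\hfill Q.E.D.\par\medskip}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\begin{center}
{\large\bf On the Existence of an Optimal Chemotherapeutic Drug Dosage:\\
An Elementary Proof}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\head{Abstract}
We give a short proof of H.-M. Yin's theorem that an optimal drug dosage exists for a reaction-diffusion model of normal, tumor and immune cells. The proof uses one explicit upper solution and the energy inequality for a single linear equation. It needs no penalty function, fixed point theorem, regularity theory, compact embedding theorem or uniqueness result. For nonnegative weak solutions and square integrable dosages, on a bounded open set in any dimension, a minimizer exists whenever the constraints can be met. Yin's hypothesis guarantees this for constraints on the total amounts of cells. For the squared constraints printed in his paper it does not, as an example shows, and feasibility has to be assumed.

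\section{Introduction}

A chemotherapeutic drug destroys normal and immune cells along with the tumor. One therefore looks for a dosage which makes the tumor as small as possible while enough healthy cells survive. De Pillis and Radunskaya \cite{PR} studied this question for an ODE model. Ansarizadeh, Singh and Richards \cite{ASR} included diffusion in one space dimension, and Yin \cite{Yin} considered the following system in any dimension.

Let $\Omega\subset\mathbb R^n$ be bounded and open, let $t_0>0$, and put $Q=\Omega\times(0,t_0)$. The concentrations $N,T,I,U$ of normal cells, tumor cells, immune cells and drug satisfy, in $Q$,
\begin{equation}\label{sys}
\begin{aligned}
N_t-\nabla\cdot(d_1\nabla N)&=F_1(N,T,I,U),\\
T_t-\nabla\cdot(d_2\nabla T)&=F_2(N,T,I,U),\\
I_t-\nabla\cdot(d_3\nabla I)&=F_3(N,T,I,U),\\
U_t-\nabla\cdot(d_4\nabla U)+k_2U&=vH(N-a_0),
\end{aligned}
\end{equation}
where
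\begin{align*}
F_1&=r_1N(1-b_1N)-c_4TN-a_3(1-e^{-U})N,\\
F_2&=r_2T(1-b_2T)-c_2IT-c_3TN-a_2(1-e^{-U})T,\\
F_3&=s(x,t)+\frac{\rho IT}{\alpha+T}-c_1IT-k_1I-a_1(1-e^{-U})I.
\end{align*}
The control $v(x,t)$ is the injection rate. In \cite{Yin}, $H$ is a $C^1$ switch, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$. The initial and boundary conditions are
\begin{equation}\label{ibc}
(N,T,I,U)|_{t=0}=(N_0,T_0,I_0,U_0),\qquad
\nabla_\nu(N,T,I,U)=0\ \text{ on }\partial\Omega\times(0,t_0).
\end{equation}
The main result of \cite{Yin}, Theorem 4.1, asserts that the cost
\begin{equation}\label{cost}
J=\int_\Omega T(x,t_0)^2\,dx+\frac\lambda2\int_Qv^2\,dx\,dt,\qquad\lambda>0,
\end{equation}
attains its minimum over $v\in L^2(Q)$ under integral lower bounds on $N$ and $I$.

Yin first solves the system, using an $L^1$--$L^\infty$ estimate, the De Giorgi--Nash theorem and Schauder's theorem. He then penalizes the constraints, and passes to the limit by means of a compact embedding and a H\"older estimate for $U$. Morgan, Tang and Yin \cite{MTY} also use a penalty method, for a variant with bounded injection through the boundary. The direct method has been applied to other tumor models by Garavello and Rossi \cite{GR} and, with state constraints, by Lassounon, Belmiloudi and Haddou \cite{LBH}. Both papers impose pointwise bounds on the control and first establish well-posedness. In \cite{LBH} the limit is obtained from the Aubin--Lions lemma and identified by uniqueness.

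Our purpose is to show that Yin's theorem needs none of these tools. The drug acts on the cells only through the bounded function $e^{-U}$, and it can only kill them. Hence one exponential in $t$ bounds $N,T,I$ for all dosages, and almost everywhere convergence is enough in every nonlinear term. No pointwise bound for $U$ is needed, nor any estimate at the boundary. We take weak limits of the right-hand sides of \eqref{sys} and define the optimal state by four \emph{linear} equations. Almost everywhere convergence then follows by averaging over small balls. The whole proof consists of Lemma 2.1, Lemma 2.2 and the three steps under Theorem 3.1.

The individual ideas are classical. The scheme is the direct method. Minimizing over control-state pairs, to avoid a solution map, is the approach of Lions \cite{Lions}; see \cite{BGPR} for a recent use. Lemma 2.1 is an interior version of the argument of Friedrichs and Hopf \cite{Hopf}. Our contribution is the reduction of the theorem to these ingredients.

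The statement in \cite{Yin} requires one correction. Its hypothesis H(4.1), and the feasibility check in its proof, concern $\int_QN$ and $\int_QI$, whereas its constraint (4.1) is printed with $N^2$ and $I^2$. With this mismatch, the constraint may be impossible to meet (Remark 3.2). We treat both exponents under the necessary condition that it can be met. As in \cite{Yin}, concentrations are nonnegative, and this cannot be dropped either (Remark 3.3). We do not discuss the long-time results of \cite{Yin}.

Section 2 contains the two lemmas and a note on solvability. Section 3 treats the control problem, and Section 4 concludes.

\section{Weak Solutions and A Priori Estimates}

We work under the following conditions, which are weaker than those of \cite{Yin}.

\head{H(2.1):} The $d_i(x,t)$ are measurable, and $0<\mu_0\le d_i\le\mu_1$ for some constants $\mu_0,\mu_1$.

\head{H(2.2):} $s\in L^\infty(Q)$ is nonnegative, and $H:\mathbb R\to\mathbb R$ is bounded and continuous.

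\head{H(2.3):} $N_0,T_0,I_0,U_0\in L^\infty(\Omega)$ are nonnegative.

\head{H(2.4):} The constants $a_i,b_i,c_i,k_i,r_i,\alpha,\rho$ are positive.

\medskip
Write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and let
\[
W=\{w\in L^2(0,t_0;H^1(\Omega)):\ w_t\in L^2(0,t_0;H^1(\Omega)')\}\subset C([0,t_0];L^2(\Omega)).
\]
Let $d$ be as in H(2.1), and let $\kappa\ge0$, $f\in L^2(Q)$, $w_0\in L^2(\Omega)$. The weak form of the Neumann problem for $w_t-\nabla\cdot(d\nabla w)+\kappa w=f$ is
\begin{equation}\label{lin}
\langle w_t,\phi\rangle+\int_\Omega(d\nabla w\cdot\nabla\phi+\kappa w\phi)\,dx=\int_\Omega f\phi\,dx,
\qquad w(0)=w_0,
\end{equation}
for a.e.\ $t$ and all $\phi\in H^1(\Omega)$. We use two textbook facts. Neither requires any regularity of $\partial\Omega$.

First, \eqref{lin} has exactly one solution $w\in W$ (Lions' theorem, \cite[Theorem 10.9]{Brezis}). The choice $\phi=w$ and Gronwall's inequality give
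\begin{equation}\label{energy}
\|w(t)\|^2+\int_0^t\|\nabla w\|^2\le C\Big(\|w_0\|^2+\int_0^t\|f\|^2\Big),\qquad0\le t\le t_0,
\end{equation}
with $C=C(\mu_0,t_0)$. Second, for any constant $\gamma\ge0$ we have the maximum principle
\begin{equation}\label{max}
w_0\ge0\quad\text{and}\quad f\ge\gamma w\ \text{ a.e.\ on }\{w<0\}
\qquad\Longrightarrow\qquad w\ge0.
\end{equation}
Indeed, with $w^-=\max(-w,0)$, the choice $\phi=-w^-$ gives $\frac{d}{dt}\|w^-\|^2\le2\gamma\|w^-\|^2$.

For $g\in L^2(Q)^4$, let $\mathcal Sg\in W^4$ consist of the solutions of four uncoupled problems \eqref{lin}. Their sources are $g_1,\dots,g_4$, their coefficients are $d_1,\dots,d_4$ and $\kappa=0,0,0,k_2$, and their initial values are $N_0,T_0,I_0,U_0$. For $y=(N,T,I,U)$ put
\[
G(v,y)=\big(F_1(y),\,F_2(y),\,F_3(y),\,vH(N-a_0)\big).
\]
A \emph{solution} of \eqref{sys}--\eqref{ibc} with control $v\in L^2(Q)$ means a nonnegative weak solution, that is,
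\[
y\ge0,\qquad G(v,y)\in L^2(Q)^4,\qquad y=\mathcal SG(v,y).
\]

\head{Lemma 2.1.} {\it Let $w_j$ and $w$ solve \eqref{lin} with the same $d,\kappa,w_0$ and with sources $f_j\wto f$ weakly in $L^2(Q)$. Then $w_j(t)\wto w(t)$ weakly in $L^2(\Omega)$ for every $t\in[0,t_0]$, and a subsequence of $w_j$ converges to $w$ a.e.\ in $Q$.}

\head{Proof.} By subtraction we may assume that $f$, $w_0$ and $w$ vanish. By \eqref{energy}, the value of the solution at time $t$ is then a bounded linear function of the source. Hence $w_j(t)\wto0$.

Let $D\subset\Omega$ be compact and $0<\varepsilon<\operatorname{dist}(D,\partial\Omega)$. For $x\in D$, let $\bar w_j(x,t)$ be the mean of $w_j(\cdot,t)$ over the ball $B_\varepsilon(x)$. By weak convergence, $\bar w_j\to0$ at every point, and by \eqref{energy} the $\bar w_j$ are uniformly bounded. So $\bar w_j\to0$ in $L^2(D\times(0,t_0))$.

For $z\in H^1(\Omega)$ and $|h|<\varepsilon$, integration along segments gives $\|z(\cdot+h)-z\|_{L^2(D)}\le\varepsilon\|\nabla z\|$. Averaging over $h$ and using \eqref{energy}, we get
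\[
\|\bar w_j-w_j\|_{L^2(D\times(0,t_0))}\le\varepsilon\|\nabla w_j\|_{L^2(Q)}\le C\varepsilon,
\]
with $C$ independent of $j$ and $\varepsilon$. Thus $w_j\to0$ in $L^2(D\times(0,t_0))$ for every $D$. It follows that $w_j\to0$ in measure on $Q$, and so a.e.\ along a subsequence.
\QED

\head{Lemma 2.2.} {\it Let $M$ be an upper bound for $s,N_0,T_0,I_0$, and let $\gamma=\max\{r_1,r_2,\rho\}$. Every solution, with any control $v\in L^2(Q)$, satisfies}
\[
0\le N,T,I\le K:=Me^{(\gamma+1)t_0}.
\]

\head{Proof.} Let $w$ be one of $N,T,I$, and let $F$ be its reaction term. Discarding the nonpositive terms gives $F\le M+\gamma w$. Put $\ell(t)=Me^{(\gamma+1)t}$. Then $\ell-w$ solves \eqref{lin} with a nonnegative initial value and with the source
\[
\ell'-F\ge(\gamma+1)\ell-M-\gamma w\ge\gamma(\ell-w).
\]
By \eqref{max}, $w\le\ell$.
\QED

The next statement is not used in the proof of Theorem 3.1. It confirms that our notion of solution gives the usual control-to-state map for bounded dosages.

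\head{Proposition 2.3.} {\it Suppose in addition that $H$ is nonnegative and Lipschitz. For every nonnegative $v\in L^\infty(Q)$, the problem \eqref{sys}--\eqref{ibc} has exactly one solution.}

\head{Proof.} In $F_1,F_2,F_3$, replace $N,T,I$ by their projections onto $[0,K]$, and $U$ by $\max(U,0)$. The resulting $\widetilde G(v,y)$ is bounded and Lipschitz in $y$, uniformly in $(x,t)$. By \eqref{energy}, the map $\Phi y=\mathcal S\widetilde G(v,y)$ satisfies
\[
\|\Phi y(t)-\Phi z(t)\|^2\le L\int_0^t\|y-z\|^2
\]
for some $L>0$. So it is a contraction of $C([0,t_0];L^2(\Omega))^4$ in the norm $\sup_te^{-Lt}\|y(t)\|$. Each $\widetilde G_i$ is nonnegative where $y_i<0$, so the fixed point is nonnegative by \eqref{max}. The proof of Lemma 2.2 applies to it and shows that the truncation is inactive. Conversely, every solution is a fixed point of $\Phi$ by Lemma 2.2.
\QED

\section{The Optimal Drug Dosage}

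Put $A_0=\int_\Omega N_0\,dx$ and $B_0=\int_\Omega I_0\,dx$, and let $a_0<A_0$, $b_0<B_0$. Hypothesis H(4.1) of \cite{Yin} describes the untreated tissue.

\head{H(3.1):} The problem \eqref{sys}--\eqref{ibc} has a solution with $U=0$ on $\Omega\times[0,t_0]$, for which
\[
\Big|\int_QN\,dx\,dt-A_0\Big|\le a_0,\qquad\Big|\int_QI\,dx\,dt-B_0\Big|\le b_0.
\]

Let $U_{ad}$ be any closed convex subset of $L^2(Q)$. This covers the admissible set $L^2(Q)$ of \cite[Section 4]{Yin}. It also covers the sets $\{v\ge0\}$ and $\{0\le v\le A\}$, which arise if the standing assumptions on $v$ in \cite[Section 2]{Yin} are kept.

Fix $p\in\{1,2\}$. We call a pair $(v,y)$ \emph{feasible} if $v\in U_{ad}$, $y=(N,T,I,U)$ is a solution with control $v$, and
\begin{equation}\label{con}
\int_QN^p\,dx\,dt\ge A_0-a_0,\qquad\int_QI^p\,dx\,dt\ge B_0-b_0.
\end{equation}

\head{Optimal Control Problem:} {\it Minimize the cost $J(v,y)$ in \eqref{cost} over all feasible pairs.}

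\head{Theorem 3.1.} {\it Assume H(2.1)--H(2.4), and let $\lambda>0$ and $p\in\{1,2\}$. If there is a feasible pair, then there is an optimal pair. In particular, there is an optimal pair if H(3.1) holds, $0\in U_{ad}$ and $p=1$.}

\head{Proof.} The last assertion follows from the first, since the solution in H(3.1) then forms a feasible pair with $v=0$. Let $(v_j,y_j)$ be feasible pairs whose costs tend to the infimum $J_*\in[0,\infty)$.

\smallskip
{\it Step 1: the candidate.} Since $\lambda>0$, the $v_j$ are bounded in $L^2(Q)$. By Lemma 2.2 and $0<e^{-U_j}\le1$, the functions $F_i(y_j)$ are uniformly bounded. So, along a subsequence,
\[
v_j\wto u\ \text{ in }L^2(Q),\qquad G(v_j,y_j)\wto g\ \text{ in }L^2(Q)^4.
\]
Here $u\in U_{ad}$, because a closed convex set is weakly closed. Define $y=(N,T,I,U)=\mathcal Sg$. As $y_j=\mathcal SG(v_j,y_j)$, Lemma 2.1 gives, along a further subsequence,
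\[
y_j\to y\ \text{ a.e.\ in }Q,\qquad T_j(t_0)\wto T(t_0)\ \text{ in }L^2(\Omega).
\]
In particular, $y\ge0$.

\smallskip
{\it Step 2: the equations.} By bounded convergence, $F_i(y_j)\to F_i(y)$ in $L^2(Q)$, so $g_i=F_i(y)$ for $i=1,2,3$. For $\phi\in L^2(Q)$, dominated convergence gives $H(N_j-a_0)\phi\to H(N-a_0)\phi$ in $L^2(Q)$. Since $v_j\wto u$,
\[
\int_Qg_4\,\phi=\lim_{j\to\infty}\int_Qv_j\,H(N_j-a_0)\phi=\int_Qu\,H(N-a_0)\phi.
\]
Thus $g=G(u,y)$, and $y$ is a solution with control $u$.

\smallskip
{\it Step 3: the constraints and the cost.} The inequalities \eqref{con} pass to the limit by bounded convergence, so $(u,y)$ is feasible. By the weak lower semicontinuity of norms,
\[
J(u,y)=\|T(t_0)\|^2+\frac\lambda2\|u\|_{L^2(Q)}^2\le\liminf_{j\to\infty}J(v_j,y_j)=J_*.
\]
Hence $(u,y)$ is optimal.
\QED

The remaining remarks concern only the formulation of the theorem.

\head{Remark 3.1.} If $H$ is nonnegative and Lipschitz, then every nonnegative $v\in L^2(Q)$ has a solution. To see this, apply Steps 1 and 2 to the controls $\min(v,j)$ and their solutions from Proposition 2.3. For such $v$ and $H$, the inequality $U\ge0$ is automatic by \eqref{max}. We neither use nor claim uniqueness for unbounded $v$.

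\head{Remark 3.2.} {\it For $p=2$, H(3.1) does not imply feasibility.} Take $|\Omega|=t_0=1$ and
\[
b_1=2,\quad k_1=1,\quad s=\tfrac12,\quad a_0=b_0=\tfrac18,\quad(N_0,T_0,I_0,U_0)=(\tfrac12,0,\tfrac12,0).
\]
The untreated solution is constant, so H(3.1) holds. For any solution, $F_1\le0$ where $N>\frac12$. Applying \eqref{max} to $\frac12-N$ gives $N\le\frac12$. Hence $\int_QN^2\le\frac14<\frac38=A_0-a_0$ for every control.

One can repair the statement in \cite{Yin} by removing the squares from the constraint, or by inserting them in the hypothesis. Theorem 3.1 proves both versions. It also proves the printed version whenever the feasible set is nonempty.

\head{Remark 3.3.} {\it If $U_{ad}=L^2(Q)$ and negative values of $U$ are admitted, a minimizer need not exist.} Let $\Omega\subset\mathbb R^3$ be the ball of volume $1$ about the origin, and let $H$ be Yin's switch. Take
\[
t_0=d_i=s=1,\quad a_1=4,\quad a_0=b_0=\delta=\tfrac14,\quad(N_0,T_0,I_0,U_0)=(\tfrac12,\tfrac12,1,0),
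\]
and let all other parameters be $1$. Then
\[
F_1=N(e^{-U}-N-T),\qquad F_2=T(e^{-U}-N-T-I).
\]
For any prescribed smooth $U\le0$, the three cell equations have a positive classical solution. Comparison gives $T\le N$, and then $N\ge\frac12$, so $H(N-a_0)=1$. For $U=0$ the solution does not depend on $x$, and the ODEs give $N\le\frac34$, $0<T\le\frac12$ and $\frac67\le I\le1$. Thus H(3.1) holds. Also, no pair has cost zero, because $v=0$ produces this solution.

Choose $\varphi\in C_c^\infty(B_2\times(0,3))$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_1\times[1,2]$. For large $m$ put
\[
r=m^{-3},\qquad U=-m\varphi(x/r,t/r^2),\qquad v=U_t-\Delta U+U.
\]
Then \eqref{sys} holds and $\int_Qv^2\le Cm^2r\to0$. By comparison, $N\le e^m$, and $N\le1+(t-3r^2+e^{-m})^{-1}$ for $t\ge3r^2$. So $\theta(t)=\max_xT(x,t)$ satisfies
\[
\int_0^1\theta\,dt\le3r^2e^m+m+2,\qquad\theta(\tfrac12)\le4.
\]
The function $Z=I\exp(t+\int_0^t\theta)$ satisfies $Z_t-\Delta Z\ge4(e^{-U}-1)Z\ge0$, and hence $Z\ge1$. Comparison on $B_r\times[r^2,2r^2]$, using the first Dirichlet eigenfunction of $B_r$, gives
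\[
\int_\Omega Z(x,2r^2)\,dx\ge c\,r^3\exp(4r^2e^m),
\]
with $c>0$ independent of $m$. The Neumann heat kernel of $\Omega$ has a positive lower bound for times in $[\frac14,1]$. Therefore
\[
I\ge\Lambda_m:=c'r^3\exp(r^2e^m-m)\quad\text{on }\Omega\times[\tfrac12,1],
\]
and $\Lambda_m\to\infty$. Consequently \eqref{con} holds for large $m$ and both values of $p$, while $T(\cdot,1)\le4e^{(1-\Lambda_m)/2}\to0$. The infimum of $J$ is therefore $0$, and it is not attained.

\section{Conclusion}

Among nonnegative solutions of \eqref{sys}--\eqref{ibc}, an optimal dosage exists exactly when the constraints \eqref{con} can be met. Two facts account for this. The cell densities have a bound which does not depend on the dosage, and weak convergence of the sources of a linear parabolic equation gives almost everywhere convergence of a subsequence of its solutions. Both hold in every dimension, with measurable diffusion coefficients, bounded initial data and no condition on the boundary.

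\begin{thebibliography}{99}

\bibitem{ASR} F. Ansarizadeh, M. Singh and D. Richards, Modelling of tumor cells regression in response to chemotherapeutic treatment, {\it Appl. Math. Model.} 48 (2017), 96--112.

\bibitem{BGPR} P. Braz e Silva, F. Guill\'en-Gonz\'alez, C. F. Perusato and M. A. Rodr\'iguez-Bellido, Bilinear optimal control for weak solutions of the Keller--Segel logistic model in 2D domains, arXiv:2206.15111.

\bibitem{Brezis} H. Brezis, {\it Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, New York, 2011.

\bibitem{PR} L. G. de Pillis and A. Radunskaya, A mathematical tumor model with immune resistance and drug therapy: an optimal control approach, {\it J. Theor. Med.} 3 (2001), 79--100.

\bibitem{GR} M. Garavello and E. Rossi, Optimal control problems for a parabolic system inspired by a cancer therapy, {\it Z. Anal. Anwend.} 44 (2025), 355--388.

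\bibitem{Hopf} E. Hopf, \"Uber die Anfangswertaufgabe f\"ur die hydrodynamischen Grundgleichungen, {\it Math. Nachr.} 4 (1951), 213--231.

\bibitem{LBH} D. Lassounon, A. Belmiloudi and M. Haddou, Optimal control problem with mixed control and state constraints for cancer chemotherapy and treatment optimization, arXiv:2606.21765.

\bibitem{Lions} J.-L. Lions, {\it Control of Distributed Singular Systems}, Gauthier-Villars, Paris, 1985.

\bibitem{MTY} J. Morgan, B. Q. Tang and H.-M. Yin, Existence, stability and optimal drug dosage for a reaction-diffusion system arising in a cancer treatment, arXiv:2408.02227.

\bibitem{Yin} H.-M. Yin, On a mathematical model arising from an optimal chemotherapeutic drug treatment for tumor cells, arXiv preprint, December 2022.

\end{thebibliography}

\end{document}
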